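\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\models}{\mathcal{X}}

\allowdisplaybreaks

\begin{document}

\title[The cost of linearly bounded control rates]{Asymptotically sharp bounds on the cost of linearly bounded control rates in spectrally negative L\'evy models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study what fraction of de Finetti's optimal value remains available when the dividend rate cannot exceed $K$ times the surplus and payments are discounted at rate $q>0$. Over Brownian models with nonnegative drift, the worst fraction is $K/(K+q)$, which tends to one as $K$ grows. Over spectrally negative L\'evy models with nonnegative mean, we prove that it tends to exactly $1/2$, with a gap of exact order $q/K$. No other locally bounded cap on the rate can guarantee more than $1/2$ in this class. As $K/q \to 0$, the worst fraction in the same class is asymptotic to $\kappa K/q$, for an explicit constant $\kappa \approx 0.4704$. Compensated Poisson processes are extremal in both limits.
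\end{abstract}

\maketitle

\section{Introduction and main result}

This paper measures how much shareholders can lose when dividends must be paid at a rate bounded by a multiple $K$ of the surplus. Renaud and Simard \cite{RS} solved this control problem for a Brownian surplus, and illustrated numerically that it approaches de Finetti's classical problem when $K$ is large. We first show that this approximation is uniform over Brownian models with nonnegative drift. Our main result determines how much of it survives downward jumps, when the mean is still nonnegative. However large $K$ is, there are models in which every admissible strategy loses about half of the classical value. Conversely, when $K$ is large, almost half of that value can be collected in every model, from every initial surplus.

\subsection{Model and problem formulation}

Let $\models$ be the class of spectrally negative L\'evy processes $X=\{X_t, t \geq 0\}$ with non-monotone paths and nonnegative mean. We write $\p_x$ and $\e_x$ when $X_0=x$. The Laplace exponent of $X \in \models$ is
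\[
\psi(s) = \ln \e_0 \left[\ee^{sX_1}\right] = \mu s + \frac{\sigma^2}{2}s^2 + \int_{(0,\infty)} \left(\ee^{-sy}-1+sy\right) \nu(\dd y), \quad s \geq 0,
\]
where $\mu \geq 0$, $\sigma \geq 0$ and $\int (y \wedge y^2)\, \nu(\dd y)<\infty$. Brownian models correspond to $\nu=0$.

The cumulative dividends of a strategy $\pi$ form an adapted process $L^\pi$, which starts from zero and is non-decreasing and left-continuous. Set $U^\pi = X-L^\pi$ and $\sigma^\pi = \inf\{t>0 \colon U^\pi_t<0\}$. For a discount rate $q>0$, the performance of $\pi$ is
\[
v_\pi(x) = \e_x \left[ \int_{[0,\sigma^\pi]} \ee^{-qt} \, \dd L^\pi_t \right].
\]

\begin{defi}[Admissible strategies]
Let $\Pi^\infty$ be the set of strategies such that $L^\pi_{t+}-L^\pi_t \leq \max(U^\pi_t,0)$ for all $t$. A \emph{cap} is a locally bounded Borel function $F \colon [0,\infty) \to [0,\infty)$. Given a cap, let $\Pi^F$ be the set of strategies such that $\dd L^\pi_t = \ell^\pi_t \dd t$, with $0 \leq \ell^\pi_t \leq F(U^\pi_t)$ before ruin. For the linear cap $F(x)=Kx$, we write $\Pi^K$.
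\end{defi}

The suprema of $v_\pi(x)$ over these sets are denoted by $V_\infty(x)$, $V_F(x)$ and $V_K(x)$, and are set to zero for $x<0$. Thus $V_\infty$ is de Finetti's value function, and $V_K$ is the value function of the problem in \cite{RS}. Our object of study is
\[
\rho(K/q) = \inf_{X \in \models} \ \inf_{x>0} \ \frac{V_K(x)}{V_\infty(x)} .
\]
A change of time unit shows that the right-hand side depends on $K$ and $q$ only through $K/q$.

\subsection{Main result}

Define
\begin{equation}\label{eq:constants}
\theta = \frac{K}{K+q} \qquad \text{and} \qquad \kappa = \inf_{t>0} \frac{(\ee^{-t}-1+t)(\ee^{-t}+t)}{t^2} \approx 0.4704 .
\end{equation}

\begin{theorem}\label{T:main}
Let $q>0$ and $K>0$.
\begin{itemize}
\item[(i)] If $X \in \models$ has a finite L\'evy measure, then, for all $x>0$,
\[
V_K(x) \geq \frac{K}{K+q+\nu(0,\infty)} \, V_\infty(x).
\]
In particular, $V_K \geq \theta V_\infty$ in every Brownian model with $\mu \geq 0$, with equality if $\mu=0$.
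\item[(ii)] Over the whole class $\models$,
\[
\max \left\{ \frac12 - \frac{10 q}{K}, \ \frac{\theta}{\ee} \right\} \ \leq \ \rho(K/q) \ \leq \ \frac{\theta}{2} = \frac12 - \frac{q}{2(K+q)} .
\]
\item[(iii)] If $k=K/q \leq 1$, then
\[
\frac{\kappa k}{(1+2k^{1/3})^3} \ \leq \ \rho(k) \ \leq \ \kappa k .
\]
\item[(iv)] For every cap $F$ and every $x>0$, we have $\inf_{X \in \models} V_F(x)/V_\infty(x) \leq 1/2$.
\end{itemize}
\end{theorem}

By (ii), $\rho(k) \to 1/2$ as $k \to \infty$, and the gap is of exact order $1/k$. Together with (iv), this gives
\[
\sup_{F} \ \inf_{X \in \models} \ \inf_{x>0} \ \frac{V_F(x)}{V_\infty(x)} = \frac12 ,
\]
and linear caps approach the supremum. By (iii), the ratio of $\rho$ to its Brownian counterpart $\theta$ tends to $\kappa$ as $K/q \to 0$, so the two limits have different sharp constants.

The theorem is about optimal values. With jumps, we do not assert that the delayed linear strategies of \cite{RS} are optimal, or that they attain the lower bounds.

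\subsection{Related literature}

Paying dividends at a rate proportional to the surplus was proposed in \cite{AW} for a Brownian motion, and affine rates were analyzed in \cite{AC} for a compound Poisson model. The optimization over $\Pi^K$ was carried out in \cite{RS}. It was then extended to concave caps in \cite{LR} and to more general diffusions in \cite{GMRR}. For constant caps in models with jumps, see \cite{KLP,AM12}. These papers evaluate or optimize strategies within a given model.

Closer in purpose to our work, the cost of smoothing dividends is evaluated numerically in \cite{AFS}, and the suboptimality of given strategies under exponential utility is bounded in \cite{EK}. In \cite{CY}, the additive error of the diffusion approximation to $V_\infty$ is estimated. We are not aware of a published determination of the worst-case ratio $V_K/V_\infty$ in either limit.

For general jumps, an optimal strategy can have several bands \cite{AM05,AM12}, and there is no convenient formula for either value function. We therefore bound the slope of $V_K$ from below. At a level where this slope is smallest, we attach to $X$ a compensated Poisson process, built from the barrier strategy at that level, and we compare the two generators. The fluctuation identities needed for this are taken from \cite{APP}. Replacing a random claim by its mean through Jensen's inequality is a familiar device in risk theory, and the verification and shooting arguments below are standard.

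Section~\ref{S:slope} contains the comparison and the slope estimates. Theorem~\ref{T:main} is proved in Section~\ref{S:proof}, where the extremal examples are constructed. Section~\ref{S:discussion} interprets these examples and tests the assumptions. The regularity of $V_K$ and an approximation argument are deferred to two appendices.

\section{The marginal value of the surplus}\label{S:slope}

We call $X \in \models$ \emph{regular} if $\sigma>0$ and $\nu$ is finite. In this section, $X$ is regular. Its generator is
\[
\gen f(x) = \frac{\sigma^2}{2} f''(x) + c f'(x) + \int_{(0,\infty)} \left( f(x-y)-f(x) \right) \nu(\dd y), \qquad c = \mu + \int_{(0,\infty)} y \, \nu(\dd y) .
\]
For a function $f$ vanishing on $(-\infty,0)$, we write $\overline f(x) = \int_{-\infty}^x f(y) \dd y$ and $\widehat f(s) = \int_0^\infty \ee^{-sy} f(y) \dd y$.

\subsection{Preliminaries on reflected L\'evy processes}

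Let $\Phi>0$ be the root of $\psi(\Phi)=q$. The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and satisfies $\widehat W(s) = 1/(\psi(s)-q)$ for $s>\Phi$. As $\sigma>0$, we have $W(0)=0$, and $W'$ is continuous and positive on $[0,\infty)$; see \cite[Section 3.2]{APP} and \cite[Chapter 8]{K}.

Fix $a>0$. Let $S$ be the running supremum of $X$, let $Y=S-X$, and let $\tau = \inf\{t \geq 0 \colon Y_t>a\}$, which is almost surely finite. Equations (3.13) and (3.10) of \cite{APP} give
\[
d := \e_0 \left[ \int_0^\tau \ee^{-qt} \dd S_t \right] = \frac{W(a)}{W'(a)}, \qquad T := \e_0 \left[ \int_0^\tau \ee^{-qt} \dd t \right] = \frac{W(a)^2}{W'(a)} - \overline W(a).
\]
Consequently,
\begin{equation}\label{eq:Wprime}
W'(a) = \frac{T+\overline W(a)}{d^2} .
\end{equation}
Set
\begin{equation}\label{eq:parameters}
p = \e_0\left[\ee^{-q\tau}\right] = 1-qT, \qquad \lambda = \frac{p}{T}, \qquad m = \frac{d}{p},
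\end{equation}
so that $\lambda+q=1/T$ and $p=\lambda/(\lambda+q)$. Finally, let $\xi$ be a random variable with values in $[0,a]$ and law
\[
\p(\xi \in A) = \frac1T \, \e_0 \left[ \int_0^\tau \ee^{-qt} \ind_{\{Y_t \in A\}} \dd t \right].
\]
Since $\sigma>0$, this law has no atoms.

The next proposition compares $X$ with the compensated Poisson process whose claims have size $m$ and intensity $\lambda$.

\begin{proposition}\label{P:comparison}
We have $\nu(a,\infty) \leq \lambda$ and $a \leq m$. Moreover, if $f \colon \reals \to \reals$ is non-decreasing and convex, with a locally Lipschitz derivative, then, for all $z \in \reals$,
\begin{equation}\label{eq:comparison}
\lambda \left[ f(z-m)-f(z)+m f'(z) \right] - q f(z) \leq \e \left[ (\gen-q) f(z-\xi) \right].
\end{equation}
\end{proposition}

\begin{proof}
The time $\tau$ occurs no later than the first claim larger than $a$. Hence $T \leq 1/(q+\nu(a,\infty))$, which is the first inequality.

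Apply It\^o's formula to $\ee^{-qt} f(z-Y_t)$ up to time $\tau$, in the version for functions with an absolutely continuous derivative \cite[Theorem IV.71]{P}. The local martingale terms have mean zero, because $f$ is Lipschitz on $(-\infty,z]$, $\int y\,\nu(\dd y)<\infty$ and $q>0$. As $S$ is continuous and increases only when $Y=0$, we obtain
\begin{equation}\label{eq:cycle}
\e_0 \left[ \ee^{-q\tau} f(z-Y_\tau) \right] - f(z) + d f'(z) = T \, \e \left[ (\gen-q) f(z-\xi) \right].
\end{equation}
For $f(x)=x$ and $z=0$, this reads
\[
d - \e_0 \left[ \ee^{-q\tau} Y_\tau \right] = T \left( \mu + q \, \e[\xi] \right) \geq 0 .
\]
So, under the probability measure with density $\ee^{-q\tau}/p$, the mean of $Y_\tau$ is at most $m$. Since $Y_\tau \geq a$, it follows that $a \leq m$. For a general $f$, Jensen's inequality and monotonicity give $\e_0 [ \ee^{-q\tau} f(z-Y_\tau) ] \geq p f(z-m)$. Insert this in \eqref{eq:cycle} and divide by $T$.
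\end{proof}

Set $\psi_a(s) = \lambda (\ee^{-sm}-1+sm)$. For $f(x)=\ee^{sx}$ with $s>0$, inequality \eqref{eq:comparison} becomes $\psi_a(s)-q \leq (\psi(s)-q) \, \e[\ee^{-s\xi}]$. Therefore,
\begin{equation}\label{eq:exponents}
\psi_a(\Phi) \leq q, \qquad \text{and} \qquad \psi(s) \geq \psi_a(s) \ \text{ whenever } \psi_a(s)>q .
\end{equation}

\subsection{Value function and its smallest slope}

Write $v=V_K$. The following facts are proved in Appendix~\ref{A:hjb}.

\begin{proposition}\label{P:hjb}
The function $v$ is non-decreasing and belongs to $C^2[0,\infty)$. It satisfies $v(0)=0$, $\theta x \leq v(x) \leq x+1/\Phi$ and
\begin{equation}\label{eq:HJB}
(\gen-q) v(x) + Kx \left(1-v'(x)\right)^+ = 0, \quad x>0 .
\end{equation}
With $C = \sigma^2 v'(0)/2$ and $g(x) = Kx(1-v'(x))^+ \ind_{\{x \geq 0\}}$, we have
\begin{equation}\label{eq:representation}
v(x) = C W(x) - \int_0^x W(x-y) g(y) \dd y, \quad x \geq 0.
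\end{equation}
\end{proposition}

We call $a \geq 0$ a \emph{trough} if $v'(a)<\theta$ and if, for some $\delta>0$, the point $a$ minimizes $v'$ on $[0,a+\delta]$. Suppose that $v'(x_0)<\theta$. Because $v(x) \geq \theta x$ for all $x \geq 0$, there is $x_1>x_0$ with $v'(x_1)>v'(x_0)$. Any minimizer $a$ of $v'$ on $[0,x_1]$ is then a trough, and $v'(a) \leq v'(x_0)$. Thus, to prove that $v' \geq \gamma$ for a constant $\gamma \leq \theta$, it is enough to do so at troughs.

\begin{lemma}\label{L:trough}
Let $a$ be a trough and set $\beta=v'(a)$. Then $a>0$ and, with the parameters \eqref{eq:parameters} attached to $a$,
\begin{align}
K(1-\beta) &\leq \left(q+\nu(a,\infty)\right)\beta \leq (q+\lambda)\beta, \label{eq:first}\\
C &\leq \beta d^2/T = \beta p \lambda m^2 . \label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Set $u=v'-\beta$ and
\[
G(x) = c\beta + Kx(1-\beta) - q v(x) - \int_{(0,\infty)} \left( v(x)-v(x-y) \right) \nu(\dd y).
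\]
On a right neighbourhood of $a$, we have $u \geq 0$ and $v'<1$, and \eqref{eq:HJB} takes the form
\begin{equation}\label{eq:local}
\frac{\sigma^2}{2} u'(x) + (c-Kx) u(x) = -G(x), \qquad u(a)=0 .
\end{equation}
If $a>0$, then $u'(a)=0$, so $G(a)=0$. If $a=0$, then $G(a)=c\beta \geq 0$. The right derivative of $v$ at $a-y$ is at least $\beta$ for $y \leq a$, and it vanishes for $y>a$. By dominated convergence, $G$ has a right derivative at $a$, and
\[
G'_+(a) \geq K(1-\beta) - \left(q+\nu(a,\infty)\right)\beta .
\]
If the right-hand side were positive, then $G$ would be positive immediately to the right of $a$. Solving \eqref{eq:local} with an integrating factor would give $u<0$ there, which is impossible. This proves the first inequality in \eqref{eq:first}.

As $0 \leq \beta<\theta$, that inequality forces $\beta>0$ and $\nu(a,\infty)>0$, and so $c>0$. If $a=0$, then \eqref{eq:local} gives $u'(0)=-2c\beta/\sigma^2<0$, which is again impossible. Hence $a>0$, and the rest of \eqref{eq:first} follows from Proposition~\ref{P:comparison}.

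For $y \in [0,a]$, we now have $g(y) \leq K(1-\beta) y \leq \beta y/T$. Also, $\int_0^a W'(a-y) y \, \dd y = \overline W(a)$. Differentiating \eqref{eq:representation} at $a$ and using \eqref{eq:Wprime}, we get
\[
\beta = C W'(a) - \int_0^a W'(a-y) g(y) \dd y \geq C \, \frac{T+\overline W(a)}{d^2} - \frac{\beta}{T} \, \overline W(a).
\]
Move the last term to the left and cancel the factor $T+\overline W(a)$. This gives $\beta/T \geq C/d^2$, which is \eqref{eq:second}.
\end{proof}

By \eqref{eq:second}, any lower bound on the single number $C$ yields one on the slope at a trough. The next proof gives three such bounds.

\begin{proposition}\label{P:slope}
For all $x \geq 0$, the following hold:
\begin{itemize}
\item[(a)] $v'(x) \geq K/(K+q+\nu(0,\infty))$;
\item[(b)] $v'(x) \geq \theta/\ee$;
\item[(c)] $v'(x) \geq 1/2-10q/K$;
\item[(d)] $v'(x) \geq \kappa k (1+2k^{1/3})^{-3}$, provided that $k=K/q \leq 1$.
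\end{itemize}
\end{proposition}

\begin{proof}
All four constants are at most $\theta$; for (d), note that $\kappa \leq 1/2$, by letting $t \to 0$ in \eqref{eq:constants}. It therefore suffices to bound $\beta=v'(a)$ at a trough $a$. Part (a) follows at once from \eqref{eq:first}.

The function $\overline v$ is non-decreasing and convex on $\reals$, and its derivative is locally Lipschitz. Integrating \eqref{eq:HJB} from zero gives
\[
(\gen-q)\overline v(x) = \left( C-\overline g(x) \right) \ind_{\{x>0\}}, \quad x \neq 0 .
\]
Since $C \geq 0$, $\xi \leq a \leq m$ and $\overline g$ is non-decreasing, Proposition~\ref{P:comparison} yields
\begin{equation}\label{eq:key}
\lambda \left[ \overline v(z-m) - \overline v(z) + m v(z) \right] + \overline g(z-m) \leq C + q \overline v(z), \quad z \geq 0 .
\end{equation}

\smallskip
\emph{Proof of (b).} Discard the nonnegative terms $\overline v(z-m)$ and $\overline g(z-m)$ in \eqref{eq:key}, and multiply by $T$. We get $d\, v(z) \leq CT + \overline v(z)$, so Gronwall's lemma gives $v(z) \leq (CT/d) \ee^{z/d}$. At $z=d$, using \eqref{eq:second},
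\[
\theta d \leq v(d) \leq \ee\, CT/d \leq \ee \beta d .
\]

\smallskip
\emph{Proof of (c).} Set $r=q/K$. If $r>1/60$, then $1/2-10r \leq (1-r)/\ee \leq \theta/\ee$, and (b) applies. We may thus assume that $r \leq 1/60$, and also that $\beta<1/2$. Then \eqref{eq:first} gives
\[
N := \frac{\lambda+q}{K} > 1, \qquad \text{and hence} \qquad p = 1-\frac{r}{N} \geq \frac{59}{60} .
\]
Let $w=(1-v')^+$, so that $0 \leq w \leq 1$, $v' \geq 1-w$ and $g(y)=Kyw(y)$ for $y \geq 0$. For $z \geq m$, the bracket in \eqref{eq:key} equals $\int_0^m (m-t) v'(z-t) \dd t$. Therefore
\begin{equation}\label{eq:half}
\frac{\lambda m^2}{2} \leq C + q \overline v(z) + D(z), \quad z \geq m,
\end{equation}
where
\[
D(z) = \lambda \int_0^m (m-t) w(z-t) \dd t - K \int_0^{z-m} y w(y) \dd y .
\]
We will eliminate the unknown function $w$ by averaging over $z$. Set
\[
s = \frac{\ln 2}{m \sqrt N} \qquad \text{and} \qquad b = m + \frac{\lambda m^2 s}{K} .
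\]
Let $Z$ be a random variable with density $\varphi(z) = s \ee^{-s(z-b)} \ind_{\{z \geq b\}}$, and let $P(y)=\p(Z>y)=\min\{1,\ee^{-s(y-b)}\}$. By Fubini's theorem,
\[
\e[D(Z)] = \int_0^\infty w(y) \left[ \lambda \int_0^m (m-t) \varphi(y+t) \dd t - K y P(y+m) \right] \dd y .
\]
For $y<b-m$, the first term in the bracket vanishes. For $y \geq b-m$, it is at most $\lambda m^2 s P(y)/2$, because $\varphi(y+t) \leq sP(y)$. For those $y$, since $\ee^{-sm} \geq 1/2$, we also have
\[
K y P(y+m) \geq K(b-m) \ee^{-sm} P(y) \geq \lambda m^2 s P(y)/2 .
\]
Hence $\e[D(Z)] \leq 0$.

It remains to bound the discounting term. The function $(\ee^{-t}-1+t)/t^2 = \int_0^1 (1-y)\ee^{-ty} \dd y$ decreases in $t$. Moreover, $sm \leq \ln 2$ and $\lambda (sm)^2 = pK(\ln 2)^2$. Consequently,
\[
\psi_a(s) - q \geq pK \left( \ln 2 - \tfrac12 \right) - \frac{K}{60} \geq 0.173 K \qquad \text{and} \qquad \ee^{sb} \leq \ee^{\ln 2 + (\ln 2)^2} \leq 3.24 .
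\]
By \eqref{eq:exponents}, $\psi(s)-q \geq 0.173K$, and in particular $s>\Phi$. Since $v \leq CW$ by \eqref{eq:representation},
\[
q\, \e[\overline v(Z)] = q \int_0^\infty P(y) v(y) \dd y \leq q \, \ee^{sb} \, \widehat v(s) \leq \frac{q\, \ee^{sb}\, C}{\psi(s)-q} \leq 20 r C .
\]
Taking $z=Z$ in \eqref{eq:half}, then expectations, and using \eqref{eq:second}, we arrive at
\[
\frac{\lambda m^2}{2} \leq (1+20r) C \leq (1+20r) \beta \lambda m^2 .
\]
Thus $\beta \geq 1/(2+40r) \geq 1/2-10r$.

\smallskip
\emph{Proof of (d).} Set $\epsilon=k^{1/3} \leq 1$ and $s_j=(1+j\epsilon)\Phi$ for $j=1,2$. Taking Laplace transforms in \eqref{eq:representation},
\[
C = \widehat g(s_2) + (\psi(s_2)-q) \widehat v(s_2) \geq \widehat g(s_2) \geq \frac{K}{s_2^2} - K \int_0^\infty y \ee^{-s_2 y} v'(y) \dd y .
\]
Convexity of $\psi$ gives $\psi(s_1)-q \geq \epsilon q$, so $\widehat v(s_1) \leq C/(\epsilon q)$. Since $y \ee^{-\epsilon \Phi y} \leq 1/(\ee \epsilon \Phi)$ and $v' \geq 0$,
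\[
K \int_0^\infty y \ee^{-s_2 y} v'(y) \dd y \leq \frac{K s_1 \widehat v(s_1)}{\ee \epsilon \Phi} \leq \frac{k(1+\epsilon)}{\ee \epsilon^2} \, C \leq \epsilon C .
\]
It follows that $C \geq K \Phi^{-2} (1+2\epsilon)^{-3}$. With $t=\Phi m$, inequality \eqref{eq:second} now gives
\[
\beta \geq \frac{C}{p\lambda m^2} \geq \frac{k}{(1+2\epsilon)^3} \cdot \frac{1}{t^2} \cdot \frac{q}{\lambda} \left( 1+\frac{q}{\lambda} \right).
\]
By \eqref{eq:exponents}, $q/\lambda \geq \ee^{-t}-1+t$. The definition of $\kappa$ completes the proof.
\end{proof}

\section{Verification Lemma and proof of Theorem~\ref{T:main}}\label{S:proof}

The following lemma turns a bound on the slope into a comparison with the classical problem.

\begin{lemma}\label{L:verification}
Let $X$ be regular. If $V_K' \geq \gamma>0$ on $[0,\infty)$, then $V_K \geq \gamma V_\infty$.
\end{lemma}

\begin{proof}
Let $\pi \in \Pi^\infty$. By \eqref{eq:HJB}, $(\gen-q)V_K \leq 0$. Each payment, whether continuous or a lump sum, lowers $V_K(U^\pi)$ by at least $\gamma$ times the amount paid. It\^o's formula then shows that
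\[
\ee^{-q(t \wedge \sigma^\pi)} V_K \big( U^\pi_{(t \wedge \sigma^\pi)+} \big) + \gamma \int_{[0,t \wedge \sigma^\pi]} \ee^{-qs} \dd L^\pi_s \leq V_K(x) + M_t ,
\]
where $M$ is a local martingale starting from zero. The first term is nonnegative. Localization and monotone convergence give $\gamma v_\pi(x) \leq V_K(x)$.
\end{proof}

Proposition~\ref{P:slope} and Lemma~\ref{L:verification} establish the lower bounds in (i), (ii) and (iii) for regular models. Appendix~\ref{A:approximation} extends them to $\models$.

To finish (i), let $X$ be a Brownian motion without drift and let $\pi \in \Pi^K$. It\^o's formula for $\ee^{-qt}U^\pi_t$ gives
\[
x \geq \e_x \left[ \int_0^{\sigma^\pi} \ee^{-qt} \left( qU^\pi_t + \ell^\pi_t \right) \dd t \right] \geq \left(1+\frac qK \right) v_\pi(x).
\]
Hence $V_K(x) \leq \theta x \leq \theta V_\infty(x)$, and equality holds.

For the upper bounds, $\lambda>0$ is now a free parameter. Consider
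\begin{equation}\label{eq:poisson}
X_t = x + \lambda t - N_t ,
\end{equation}
where $N$ is a Poisson process with intensity $\lambda$. This process belongs to $\models$. Paying $x$ at once, and then all premiums until the first claim, shows that
\begin{equation}\label{eq:payall}
V_\infty(x) \geq x + \frac{\lambda}{\lambda+q} .
\end{equation}

\begin{proposition}\label{P:example}
Suppose either that $F$ is an arbitrary cap and $\alpha>1$, or that $F(x)=Kx$ and $\alpha>\theta$. There is a finite constant $A$, not depending on $\lambda$, such that in model \eqref{eq:poisson}
\[
V_F(x) \leq \frac{\alpha \ee^x}{2} + \frac{4A}{\lambda}, \quad 0 \leq x \leq 1 .
\]
\end{proposition}

\begin{proof}
In this proof, derivatives are right derivatives. The generator of \eqref{eq:poisson} is $\lambda \mathcal A$, where $\mathcal A f(x) = f'(x)-f(x)+f(x-1)$. Let $h$ vanish on $(-\infty,0)$, and let it be the continuous solution on $[0,\infty)$ of $\mathcal A h=0$ with $h(0)=1/2$. Then $h(x)=\ee^x/2$ on $[0,1]$, and $h$ is continuously differentiable on $(1,\infty)$.

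We first show that $h'(x) \to 1$. Integrating $\mathcal Ah=0$ gives $h(x)-\int_{x-1}^x h(y) \dd y = 1/2$. For $x \geq 1$, this identity and $\mathcal Ah=0$ can be written as
\[
\int_0^1 (1-t) h'(x-t) \dd t = \frac12 \qquad \text{and} \qquad h'(x) = \int_0^1 h'(x-t) \dd t .
\]
Subtracting one from the other,
\[
h'(x)-1 = \int_0^1 t \left( h'(x-t)-1 \right) \dd t, \quad x \geq 1 .
\]
The finite numbers $\delta_n = \sup_{[n,n+1)} |h'-1|$ thus satisfy $\delta_0=1/2$ and $\delta_n \leq \max(\delta_{n-1},\delta_n)/2$. Hence $\delta_n \leq 2^{-n-1}$. In particular, $h$ is increasing on $[0,\infty)$, $h'(x) \to 1$ and $h(x)/x \to 1$.

Next, the function
\[
R(x) = F(x) \left( 1-\alpha h'(x) \right)^+ - q \alpha h(x), \quad x \geq 0,
\]
is locally bounded, and it is nonpositive for large $x$. This is clear if $\alpha>1$. In the linear case, we eventually have $\alpha h'(x) \geq \theta$ and $\alpha h(x) \geq \theta x$, so that $R(x) \leq Kx(1-\theta)-q\theta x=0$. We can therefore choose $A \geq 0$ such that $R(x) \leq A \ee^{-x}$ for all $x \geq 0$.

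The function $J(x)=1-\ee^{-x-1}$ is increasing and nonnegative on $[-1,\infty)$, and $\mathcal A J(x) = -(1-2/\ee)\ee^{-x} \leq -\ee^{-x}/4$. Consequently, $f=\alpha h + (4A/\lambda) J$ is nonnegative on $[-1,\infty)$, and
\begin{equation}\label{eq:super}
(\lambda \mathcal A - q) f(x) + F(x) \left(1-f'(x)\right)^+ \leq -A\ee^{-x} + R(x) \leq 0, \quad x \geq 0 .
\end{equation}

Let $\pi \in \Pi^F$. Between claims and before ruin, $t \mapsto f(U^\pi_t)$ is absolutely continuous, with derivative $f'(U^\pi_t)(\lambda-\ell^\pi_t)$ almost everywhere. The points $0$ and $1$ cause no difficulty, because $\ell^\pi_t=\lambda$ for almost every $t$ at which $U^\pi_t \in \{0,1\}$. Compensating the claims and using \eqref{eq:super}, we find that
\[
\ee^{-q(t \wedge \sigma^\pi)} f\left(U^\pi_{t \wedge \sigma^\pi}\right) + \int_0^{t \wedge \sigma^\pi} \ee^{-qs} \ell^\pi_s \dd s
\]
is a local supermartingale. It is nonnegative, since the surplus at ruin is at least $-1$. Hence $v_\pi(x) \leq f(x) \leq \alpha h(x)+4A/\lambda$.
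\end{proof}

In the linear case, divide the bound of Proposition~\ref{P:example} by \eqref{eq:payall}. Letting $\lambda \to \infty$, then $x \downarrow 0$ and $\alpha \downarrow \theta$, we obtain $\rho(K/q) \leq \theta/2$. This completes (ii).

For (iv), fix $F$ and $x>0$, and take $X_t = x+M(\lambda t-N_t)$ with $M>x$. In units of $M$, this is model \eqref{eq:poisson} with initial surplus $x/M$ and cap $y \mapsto F(My)/M$. For every $\alpha>1$, we get
\[
\limsup_{\lambda \to \infty} \frac{V_F(x)}{V_\infty(x)} \leq \frac{\alpha \ee^{x/M}}{2(1+x/M)} .
\]
Now let $M \to \infty$ and $\alpha \downarrow 1$.

Only the upper bound in (iii) is left. A spectrally negative L\'evy process started from $x$, and killed at its first passage time $\tau_0^-$ below zero, has $q$-resolvent density $\ee^{-\Phi y} W(x)-W(x-y)$ for $y \geq 0$ \cite[Corollary 8.8]{K}. Since $U^\pi \leq X$,
\[
V_K(x) \leq K \, \e_x \left[ \int_0^{\tau_0^-} \ee^{-qt} X_t \dd t \right] \leq \frac{K W(x)}{\Phi^2} .
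\]
In model \eqref{eq:poisson}, $W(0)=1/\lambda$ and $q/\lambda = \ee^{-\Phi}-1+\Phi$. Dividing by \eqref{eq:payall} and letting $x \downarrow 0$,
\[
\rho(k) \leq \frac{K(\lambda+q)}{\lambda^2 \Phi^2} = k \, \frac{(\ee^{-\Phi}-1+\Phi)(\ee^{-\Phi}+\Phi)}{\Phi^2} .
\]
As $\lambda$ ranges over $(0,\infty)$, so does $\Phi$. Thus $\rho(k) \leq \kappa k$, and Theorem~\ref{T:main} is proved.

\section{Discussion and further examples}\label{S:discussion}

The constant $1/2$ has a simple informal explanation. When the mean is zero and discounting is negligible, expected dividends amount to the initial surplus plus the expected deficit at ruin. In model \eqref{eq:poisson} with $x=0$, unrestricted shareholders keep the surplus at zero, so the deficit is a whole claim. If claims are frequent, a capped rate cannot remove premiums as fast as they arrive. Near zero, the surplus then behaves almost as if it were uncontrolled, and the deficit is on average half a claim. The lower bound in (ii) says that, for large $K/q$, no other model in $\models$ is substantially worse.

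Under a linear cap, the ratio $V_K/V_\infty$ is unchanged when the model and the initial surplus are rescaled together. The examples can therefore be given claims of size $\sigma/\sqrt{\lambda}$, in which case they converge weakly to a Brownian motion without drift. Their ratio at zero surplus is at most $\theta/2+o(1)$, whereas it equals $\theta$ at every positive surplus in the limiting model. There is no conflict with additive estimates such as those of \cite{CY}, because both values are then of order $\lambda^{-1/2}$.

\begin{remark}
The bound $\theta/2$ persists if the mean is required to be strictly positive. Indeed, if a drift $\mu>0$ is added to \eqref{eq:poisson}, then \eqref{eq:payall} still holds, and the proof of Proposition~\ref{P:example} applies to $f+\mu \sup_{x \geq 0} f'(x)/q$. One can then let $\mu \downarrow 0$.
\end{remark}

Part (i) also quantifies the convergence of barriers shown in Figure 3 of the arXiv version of \cite{RS}. Consider a Brownian model with $\mu>0$, and suppose that the optimal level $b^\ast$ of \cite{RS} is positive. Near zero, $V_K=W/W'(b^\ast)$ and $V_\infty=W/W'(c^\ast)$, where the classical barrier $c^\ast$ is the minimizer of $W'$. Hence
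\[
W'(c^\ast) \leq W'(b^\ast) \leq \left(1+\frac qK\right) W'(c^\ast).
\]

Next, two examples show that no positive fraction is guaranteed if we drop either the condition on the mean or the stationarity of the increments. We give them at $x=0$; the same estimates apply as $x \downarrow 0$.

First, let $X_t=t-MN_t$, where $N$ has intensity $\lambda$. Then $V_\infty(0) \geq 1/(\lambda+q)$, while
\[
V_K(0) \leq K \int_0^\infty \ee^{-qt} \, \e_0\left[X_t^+\right] \dd t \longrightarrow \frac{K}{(\lambda+q)^2} \quad \text{as } M \to \infty .
\]
The ratio is arbitrarily small when $\lambda$ and $M$ are large.

Second, let $N$ have intensity $n/(1+nt)$ at time $t$, and set $X_t = nt-\int_0^t (1+ns) \dd N_s$. This is a martingale with independent increments. Its first claim causes ruin, and arrives after time $t$ with probability $1/(1+nt)$. Therefore,
\[
V_K(0) \leq K \int_0^\infty \frac{nt \, \ee^{-qt}}{1+nt} \dd t \leq \frac Kq, \qquad V_\infty(0) \geq \int_0^\infty \frac{n \, \ee^{-qt}}{1+nt} \dd t \longrightarrow \infty \quad \text{as } n \to \infty .
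\]

Finally, we have not determined $\rho(k)$ at a fixed $k$. Theorem~\ref{T:main} places $\rho/\theta$ between $1/\ee$ and $1/2$, with limits $\kappa$ and $1/2$ at the two ends. We do not know whether $\rho \geq \kappa\theta$ throughout, or whether the limit $1/2$ remains valid when upward jumps are allowed.

\appendix

\section{Proof of Proposition~\ref{P:hjb}}\label{A:hjb}

\emph{Monotonicity and growth.} A payment stream that is admissible from $x$, stopped at its ruin time, remains admissible from any larger surplus. So $V_K$ is non-decreasing. Up to ruin, cumulative dividends never exceed the running supremum $S$ of $X$. At an independent exponential time of rate $q$, the variable $S-x$ is exponential with rate $\Phi$ \cite[(3.8)]{APP}. This gives $V_K(x) \leq V_\infty(x) \leq x+1/\Phi$.

For the lower bound, let $U$ solve $\dd U_t = \dd X_t - KU_t \dd t$, and let $\pi$ pay at rate $KU_t$ until ruin. The process
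\[
\ee^{-qt} U_t + (q+K) \int_0^t \ee^{-qs} U_s \dd s = x + \int_0^t \ee^{-qs} \dd X_s
\]
is a submartingale, because $\mu \geq 0$. Stop it at $t \wedge \sigma^\pi$. As $U \leq X$ before ruin and $U \leq 0$ at ruin, we obtain $x \leq \ee^{-qt} \e_x[X_t^+] + v_\pi(x)/\theta$. Letting $t \to \infty$ gives $V_K(x) \geq \theta x$.

\smallskip
\emph{An initial value problem.} For $C \geq 0$, impose the conditions
\begin{equation}\label{eq:initial}
f=0 \ \text{ on } (-\infty,0], \qquad f'(0+) = 2C/\sigma^2 .
\end{equation}
Equation \eqref{eq:HJB} expresses $f''(x)$ in terms of the restriction of $(f,f')$ to $[0,x]$. This dependence is Lipschitz for the supremum norm, uniformly for bounded $x$. By Picard iteration and Gronwall's lemma, there is a unique solution $f_C \in C^2[0,\infty)$ satisfying \eqref{eq:initial}, and it depends continuously on $C$, uniformly on compact sets.

The same holds for the linear equation $(\gen-q)f=-g$, where $g$ is a given continuous function on $[0,\infty)$. Its solution is
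\begin{equation}\label{eq:linear}
f(x) = CW(x) - \int_0^x W(x-y) g(y) \dd y .
\end{equation}
Indeed, if $g$ has compact support, then $f$ and its first two derivatives grow at most exponentially, and $(\psi(s)-q)\widehat f(s) = C-\widehat g(s)$ for large $s$. The general case follows because $f(x)$ depends only on the values of $g$ on $[0,x]$.

Formula \eqref{eq:linear} has two consequences. First, $f_0 \leq 0$. Second, if $CW' \geq 1$ on $[0,n]$, then $f_C=CW$ on $[0,n]$, by uniqueness; this is the case for all large $C$. By continuity, for each integer $n \geq 1$ there is $C_n \geq 0$ such that $f_{C_n}(n)=0$.

\smallskip
\emph{Identification.} Write $f=f_{C_n}$ and let $x \in [0,n]$. For $\pi \in \Pi^K$, let $\zeta$ be the minimum of $\sigma^\pi$ and the hitting time of $n$ by $U^\pi$. There are no upward jumps, so $f(U^\pi_\zeta)=0$ when $\zeta$ is finite. It\^o's formula gives
\[
f(x) = \e_x \left[ \int_0^\zeta \ee^{-qt} \left( \ell^\pi_t + \eta_t \right) \dd t \right], \qquad \eta_t = KU^\pi_t \left(1-f'(U^\pi_t)\right)^+ - \ell^\pi_t \left(1-f'(U^\pi_t)\right) \geq 0 .
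\]
For $\epsilon>0$, the feedback rate $y \mapsto Ky \min\{1,(1-f'(y))^+/\epsilon\}$ is Lipschitz on $[0,n]$. It thus defines an admissible strategy up to $\zeta$, for which $\eta_t \leq Kn\epsilon$. Hence
\[
f_{C_n}(x) = \sup_{\pi \in \Pi^K} \e_x \left[ \int_0^\zeta \ee^{-qt} \ell^\pi_t \dd t \right].
\]
Since $U^\pi \leq X$, the hitting time of $n$ tends to infinity with $n$, and so $f_{C_n}(x) \uparrow V_K(x)$.

The sequence $(C_n)$ is bounded: either $C_n \min_{[0,1]} W' < 1$, or $C_n W(1) = f_{C_n}(1) \leq V_K(1)$. If $C$ is one of its limit points, then $V_K=f_C$. This proves the regularity of $V_K$ and \eqref{eq:HJB}, and \eqref{eq:representation} follows from \eqref{eq:linear}.

\section{Approximation by regular models}\label{A:approximation}

Let $X \in \models$. Here all processes start from zero, and the initial surplus is added separately. We work in the filtration generated by $X$ and an independent standard Brownian motion $B$. This enlargement does not change the value functions of $X$, as one sees by conditioning on $B$.

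Let $M^n$ be the compensated sum of the jumps of $X$ of size at most $1/n$, and set $X^n = X-M^n+B/n$. This is a regular model with mean $\mu$, whose L\'evy measure is the restriction of $\nu$ to $(1/n,\infty)$. Denote its value functions by $V^n_K$ and $V^n_\infty$. Let $\gamma>0$ be any of the lower bounds in Theorem~\ref{T:main}(i)--(iii), computed for $X$. By the regular case, $V^n_K \geq \gamma V^n_\infty$ for every $n$.

Fix $x>0$ and $\epsilon>0$. The martingale $X^n-X$ has variance $n^{-2}+\int_{(0,1/n]} y^2 \nu(\dd y)$ per unit of time, which tends to zero. By Doob's inequality, $\zeta_n = \inf\{t \geq 0 \colon |X^n_t-X_t| \geq \epsilon\}$ tends to infinity in probability. For $t<\zeta_n$,
\begin{equation}\label{eq:sandwich}
x+X_t < x+\epsilon+X^n_t < x+2\epsilon+X_t .
\end{equation}

Take a strategy in $\Pi^\infty$ for $x+X$, stopped at its ruin time. By \eqref{eq:sandwich}, the payments it makes before $\zeta_n$ are admissible for $x+\epsilon+X^n$. Dominated convergence gives
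\[
V_\infty(x) \leq \liminf_{n \to \infty} V^n_\infty(x+\epsilon).
\]
Likewise, take a strategy in $\Pi^K$ for $x+\epsilon+X^n$, stopped at its ruin time. Its payments before $\zeta_n$ are admissible for $x+2\epsilon+X$. Uniformly over such strategies, the payments after $\zeta_n$ are worth at most
\[
K \, \e \left[ \int_{\zeta_n}^\infty \ee^{-qt} \left( x+\epsilon+|X_t|+|X^n_t-X_t| \right) \dd t \right],
\]
which tends to zero. Hence $\limsup_{n} V^n_K(x+\epsilon) \leq V_K(x+2\epsilon)$, and so $\gamma V_\infty(x) \leq V_K(x+2\epsilon)$.

Finally, starting from $x$, one may pay nothing until the surplus reaches $x+2\epsilon$. By the two-sided exit identity \cite[Theorem 8.1]{K}, the expected discount factor for reaching this level before ruin is $W(x)/W(x+2\epsilon)$. Therefore,
\[
V_K(x) \geq \frac{W(x)}{W(x+2\epsilon)} \, V_K(x+2\epsilon) \geq \frac{W(x)}{W(x+2\epsilon)} \, \gamma V_\infty(x).
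\]
As $W$ is continuous and positive on $(0,\infty)$, letting $\epsilon \downarrow 0$ gives $V_K(x) \geq \gamma V_\infty(x)$.

\end{document}
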